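\documentclass[a4paper,fleqn,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem{proc}{Procedure}
\newtheorem{proper}{Property}
\newtheorem{ex}{Example}

\title{\textbf{Sequential Correct Screening:\\ A Proof by Two Chains of Inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Correct Screening (SCS) searches for the $m$ largest of $k$ parameters by deleting every candidate whose upper confidence bound falls below a running threshold. Toyoda and Uematsu (2025) proved that, with probability at least $1-\alpha$, the survivors always include the top-$m$ and eventually coincide with it. We give a proof that consists of two chains of inequalities for the threshold. The first shows that the threshold is a lower confidence sequence for the $m$-th largest parameter. The second shows that retaining a strict superset of the top-$m$ forever has probability zero. Neither pairwise comparisons nor conditional probabilities are needed. The same argument removes the assumption of no boundary ties whenever $m\geq2$ and $k\geq4$.
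\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who compares many treatments, products or regions often cares only about the best few. Deciding which these are is the \textit{ranking and selection} problem, which goes back to \citet{bechhofer}. When data arrive over time, it is useful to maintain a shortlist that can be trusted whenever it is inspected. The \textit{Sequential Correct Screening} (SCS) procedure of \citet{tu} provides one. Their main result, Theorem 1, states that the shortlist shrinks and that, with high probability, it never loses a top-$m$ candidate and eventually contains nothing else.

\subsection{Correct screening through the threshold}

This paper gives a shorter proof of that theorem, with the same procedure and confidence level and with arbitrary dependence allowed. The original proof follows the candidates one at a time. We follow a single quantity, the deletion threshold, and this simplifies both substantive parts.

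First, to show that no top-$m$ candidate is lost, the original proof applies three nested union bounds: over good candidates, over inferior rivals, and over the two members of each pair. We observe instead that the threshold stays below the $m$-th largest parameter, while the upper bounds of the good candidates stay above it. One union bound suffices.

Second, to show eventual identification, the original proof conditions on correct screening, splits the conditional probability over inferior candidates, and then removes the conditioning. We look at the set of candidates that survive forever. If it strictly contains the top-$m$, the threshold is trapped between two statistics whose limits are in the wrong order.

\subsection{Comparison to related works}\label{sec:related}

Deleting candidates by comparing confidence bounds is the principle of racing algorithms \citep{maron,hmi}, and it is standard to analyze such algorithms on one event where the bounds hold. The closest arguments come in two forms, compared in Table \ref{table:comparison}.

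The \textit{two-sided} form assumes that every interval covers its parameter; see, for example, \citet[Appendix B]{jiang}. \citet{oettershagen} and \citet{pony} use it with the same threshold as SCS, the latter noting that a deleted item is then outranked by at least $m$ others. At the level used by SCS, this bounds the error by $k\alpha/\{m(k-m)\}$. That exceeds $\alpha$ for $m=1$ and $m=k-1$, so it does not give the full theorem.

The \textit{one-sided} form uses only the upper bounds of good candidates and the lower bounds of inferior ones \citep{ktas,kk}. It transfers to SCS provided that a candidate's lower bound never exceeds its own upper bound. We record this in Theorem \ref{thm:more}(b) and claim no novelty for the choice of event. Our argument is a close relative of similar length, which needs no such proviso for $k\geq3$. Its order-statistic inequality is the one behind the Bonferroni test of a partial conjunction hypothesis \citep{bh}. Both standard forms address wrong deletions only. Eventual identification under convergence in probability is the longer half of the original proof, and it is where we save the most.

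\begin{table}[ht]
\centering\footnotesize
\caption{Arguments that SCS loses no top-$m$ candidate, for $k\geq3$.}
\label{table:comparison}
\begin{tabular}{lccc}
\toprule
Argument & Terms in union bound & Covers every $m$ & Bounds may cross\\
\midrule
\citet{tu} & $2m(k-m)$ & \checkmark & --\\
Two-sided event & $2k$ & -- & \checkmark\\
One-sided event & $k$ & \checkmark & --\\
This paper & $k+1$ & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

Anytime-valid statements about the top-$m$ have also been obtained by \citet{khosravi} and \citet{kuang}. They study different procedures, built from e-processes for differences of bounded scores.

\subsection{Organization}

Sections \ref{sec:problem}--\ref{sec:proc} recall the goal, the confidence bounds and the procedure from \citet{tu}. Section \ref{sec:theory} states their theorem and discusses its conditions, and Section \ref{sec:conclusion} closes the paper. The proofs, which use no outside results, form the Supplementary Material. The proof of the main theorem is entirely contained in Section \ref{proof:main}.

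\section{Problem Statement}\label{sec:problem}

Fix integers $1\leq m<k$ and a level $\alpha\in(0,1)$, and write $[k]=\{1,\dots,k\}$. The unknown real parameters are labeled so that $\theta_1\geq\dots\geq\theta_k$; the procedure does not use this labeling. The target is $\cS=\{i:\theta_i\geq\theta_m\}$. From the data available at time $T\in\bbN$ we report a set $\hS_T\subset[k]$, where $\subset$ allows equality. The goal is the following.

\begin{proper}\label{property}\leavevmode
\begin{enumerate}
\item[(i)] $\Pro(\forall T\in\bbN:\hS_T\subset\hS_{T-1})=1$;
\item[(ii)] $\Pro(\forall T\in\bbN:\cS\subset\hS_T)\geq1-\alpha$;
\item[(iii)] $\Pro(\hS_T=\cS\text{ for all sufficiently large }T)\geq1-\alpha$.
\end{enumerate}
\end{proper}

\section{Preliminaries}\label{sec:prelim}

For each $i\in[k]$ and $a\in(0,1)$, we are given statistics $L_{iT}(a)$ and $U_{iT}(a)$, possibly infinite, that are computed from the data up to time $T$ and obey
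\begin{equation}\label{eq:bounded}
\Pro(\exists T:L_{iT}(a)\geq\theta_i)\leq a,\qquad
\Pro(\exists T:U_{iT}(a)\leq\theta_i)\leq a.
\end{equation}
We say that $L_i$, respectively $U_i$, \textit{fails} when the corresponding event in \eqref{eq:bounded} occurs. Nothing is assumed about the joint law of these sequences.

\citet{tu} treat the two bounds as the endpoints of an interval, so that
\begin{equation}\label{eq:ordered}
L_{iT}(a)\leq U_{iT}(a)\qquad\text{for all }i,\ T\text{ and }a.
\end{equation}
Their proof uses this tacitly for every $k$, when it attributes the deletion of a good candidate to an inferior rival. Ours needs it only for $k=2$, where the theorem would otherwise be false (Example \ref{ex:cross}).

\section{Methodology}\label{sec:proc}

\begin{proc}[SCS; \citealp{tu}]\label{proc}
Evaluate all bounds at the level $a=\alpha_{km}:=\alpha/\{2m(k-m)\}$, and write them as $L_{iT}$ and $U_{iT}$. Start from $\hS_0=[k]$. At time $T$, let the threshold $L_T^{(m)}$ be the $m$-th largest of the values $L_{jT}$, $j\in\hS_{T-1}$, counted with multiplicity, and put
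\[
\hS_T=\{i\in\hS_{T-1}:U_{iT}\geq L_T^{(m)}\}.
\]
\end{proc}

If fewer than $m$ candidates remain, we set $L_T^{(m)}=-\infty$. This never happens under \eqref{eq:ordered}, because the $m$ candidates with the largest lower bounds then survive each step.

\section{Statistical Theory}\label{sec:theory}

\subsection{Theory for correct screening}

We assume \eqref{eq:bounded} throughout. The two further conditions are those of \citet{tu}.

\begin{con}\label{con:gap}
$\theta_m>\theta_{m+1}$; equivalently, $\cS=[m]$.
\end{con}

\begin{con}\label{con:lln}
For every $i$ and $a$, both $L_{iT}(a)$ and $U_{iT}(a)$ converge in probability to $\theta_i$ as $T\to\infty$.
\end{con}

\begin{thm}[{\citealp[Theorem 1]{tu}}]\label{thm:main}
Let $(\hS_T)$ be the output of Procedure \ref{proc}, where for $k=2$ the bounds are ordered as in \eqref{eq:ordered}. Then:
\begin{enumerate}
\item[(a)] Property \ref{property}(i) is always satisfied;
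\item[(b)] Condition \ref{con:gap} implies Property \ref{property}(ii);
\item[(c)] Conditions \ref{con:gap} and \ref{con:lln} together imply Property \ref{property}(iii).
\end{enumerate}
\end{thm}

The proof is in Section \ref{proof:main}.

\subsection{Discussion of the conditions and the level}

Nothing in this subsection is needed for Theorem \ref{thm:main}. Changing the index sets in its proof gives two variants, proved in Section \ref{proof:more}.

\begin{thm}\label{thm:more}\leavevmode
\begin{enumerate}
\item[(a)] If $m\geq2$ and $k\geq4$, Theorem \ref{thm:main} remains true without Condition \ref{con:gap}.
\item[(b)] Under \eqref{eq:ordered}, Theorem \ref{thm:main} remains true when Procedure \ref{proc} is run at any level $a\leq\alpha/k$.
\end{enumerate}
\end{thm}

Note that $\alpha/k>\alpha_{km}$ for $k\geq3$. The first example below shows that no level above $\alpha/k$ works in general. The second shows that \eqref{eq:ordered} cannot be dropped for $k=2$.

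\begin{ex}\label{ex:sharp}
Let $\theta_i=-3i$, and let $E_1,\dots,E_k$ be disjoint events of probability $p$ each. We observe $X_{iT}=\theta_i$, except that on $E_i$ the first observation $X_{i1}$ is shifted by $-3k$ if $i\leq m$ and by $3k$ if $i>m$. Take the bounds $X_{iT}\pm1/T$, replacing them by $\pm\infty$ when $T=1$ and the level is below $p$. Then \eqref{eq:bounded}, \eqref{eq:ordered} and both conditions hold.

Run SCS at a level $a\geq p$ and consider time $1$. On $E_i$ with $i\leq m$, the other $k-1\geq m$ lower bounds exceed $U_{i1}$, so $i$ is deleted. On $E_j$ with $j>m$, the lower bounds of $1,\dots,m-1$ and $j$ exceed $U_{m1}$, so $m$ is deleted. With $p=\min\{a,1/k\}$, the error probability is at least $\min\{ka,1\}$, which exceeds $\alpha$ if $a>\alpha/k$.
\end{ex}

\begin{ex}\label{ex:cross}
In Example \ref{ex:sharp}, take $k=2$, $m=1$ and $p=\min\{\alpha/2,1/3\}$. Add an event $E_0$ of probability $p$, disjoint from $E_1$ and $E_2$. Compute $L_{11}$ from a separate observation, equal to $\theta_1+6$ on $E_0$ and to $\theta_1$ elsewhere. Then \eqref{eq:bounded} and both conditions still hold. At level $\alpha_{km}=\alpha/2$, candidate $1$ is deleted on $E_1\cup E_2$ as before, and also on $E_0$, where $L_{11}>U_{11}$. The error probability is at least $3p>\alpha$.
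\end{ex}

\section{Conclusion}\label{sec:conclusion}

The guarantee for SCS follows from bounding its threshold on each side. The bound from above protects the top-$m$, and the bound from below removes everything else. We have not revisited the post-screening intervals of \citet{tu}, whose theory does not rely on Theorem \ref{thm:main}. One question left aside here is the largest valid level when ties at $\theta_m$ are allowed.

\newpage
\appendix
\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

\begin{proof}
(a) The procedure only deletes. Being finite, the sets $\hS_T$ therefore equal $\hS_\infty:=\bigcap_T\hS_T$ from some time on. So the events in Property \ref{property}(ii) and (iii) are $\{\cS\subset\hS_\infty\}$ and $\{\cS=\hS_\infty\}$.

\medskip
(b) Any $m$ distinct indices include one that is at least $m$. Hence, unless one of the $k+1$ sequences $U_1,\dots,U_m,L_m,\dots,L_k$ fails,
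\begin{equation}\label{eq:first}
L_T^{(m)}\leq\max_{j\geq m}L_{jT}<\theta_m<\min_{i\leq m}U_{iT}\qquad\text{for all }T,
\end{equation}
and no member of $\cS=[m]$ is ever deleted. For $k\geq3$ we have $k+1\leq2(k-1)\leq2m(k-m)$, so a failure has probability at most $(k+1)\alpha_{km}\leq\alpha$. For $k=2$ we have $L_{1T}\leq U_{1T}$, so deleting candidate $1$ requires $U_{1T}<L_{2T}$; then $U_1$ or $L_2$ fails, which has probability at most $2\alpha_{km}=\alpha$.

\medskip
(c) On the event $\{\cS\subsetneq\hS_\infty\}$,
\begin{equation}\label{eq:second}
\min_{i\leq m}L_{iT}\leq L_T^{(m)}\leq\max_{j>m}U_{jT}\qquad\text{for all }T.
\end{equation}
The first inequality holds because $[m]\subset\hS_{T-1}$, and the second because some $j>m$ survives step $T$. The left and right ends converge in probability to $\theta_m$ and $\theta_{m+1}$, respectively. Since $\theta_m>\theta_{m+1}$,
\[
\Pro(\cS\subsetneq\hS_\infty)\leq\Pro\Big(\min_{i\leq m}L_{iT}\leq\max_{j>m}U_{jT}\Big)\longrightarrow0\qquad(T\to\infty).
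\]
Thus $\Pro(\cS=\hS_\infty)=\Pro(\cS\subset\hS_\infty)\geq1-\alpha$ by (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:more}}\label{proof:more}

\begin{proof}
Property \ref{property}(i) holds as before in both cases.

(a) Write $\cS=[s]$, where $m\leq s\leq k$. Unless one of $U_1,\dots,U_s,L_m,\dots,L_k$ fails, \eqref{eq:first} holds with the minimum taken over $i\leq s$, and so $\cS\subset\hS_\infty$. These are at most $2k-m+1$ sequences. The difference $2m(k-m)-(2k-m+1)$ is concave in $m$, and it equals $2k-7$ at $m=2$ and $k-4$ at $m=k-1$. It is therefore nonnegative in the stated range, which gives Property \ref{property}(ii).

If $s=k$, the event $\{\cS\subsetneq\hS_\infty\}$ is empty. Otherwise it implies \eqref{eq:second} with the maximum taken over $j>s$. Under Condition \ref{con:lln} it is then null, because $\theta_m>\theta_{s+1}$. This gives Property \ref{property}(iii).

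(b) With probability at least $1-ka\geq1-\alpha$, none of $U_1,\dots,U_m,L_{m+1},\dots,L_k$ fails. For each $i\leq m$, the set $\{i,m+1,\dots,k\}$ meets every $m$-element subset of $[k]$. On this event, therefore,
\[
L_T^{(m)}\leq\max\{L_{iT},L_{m+1,T},\dots,L_{kT}\}\leq\max\{L_{iT},\theta_i\}\leq U_{iT}\qquad\text{for all }T,
\]
where the last step uses \eqref{eq:ordered}. This gives Property \ref{property}(ii). The proof of Theorem \ref{thm:main}(c) works at any level, so it gives Property \ref{property}(iii).
\end{proof}

\end{document}
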